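\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbh}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\pimin}{\underline{\pi}}
\newcommand{\dstar}{\delta_\star}
\newcommand{\dcirc}{\delta_\circ}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

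\title{A short convergence proof for alternating minimisation algorithms in dictionary learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Ruetz and Schnass on the convergence of the Method of Optimal Directions (MOD) and of Online Dictionary Learning (ODL). It covers both types of initialisation and the non-uniform support distributions of the original result, keeps its constants and gives a smaller failure probability. Its core is a single second moment bound for the error in the estimated coefficients, obtained by leaving one atom out of the support. Beyond elementary linear algebra and probability, we use only the inequalities of Golden--Thompson and McDiarmid.
\end{abstract}

\noindent\textbf{Keywords:} dictionary learning; MOD; ODL; thresholding; convergence; rejective sampling; leave-one-out argument

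\section{Introduction}

Dictionary learning asks for a matrix $\Phi\in\R^{d\times K}$ with unit norm columns, called atoms, such that each of $N$ given signals is close to a combination of only $S$ atoms. With the signals as columns of $Y\in\R^{d\times N}$ this reads
\begin{equation}
Y\approx \Phi X,\qquad\text{where each column of $X$ has $S$ non-zero entries.}
\end{equation}
A popular strategy is to decrease $\|Y-\Psi\hat X\|_F$ in turns over the coefficients $\hat X$ and the dictionary $\Psi$. For the dictionary step MOD, \cite{mod}, solves the least squares problem exactly, while ODL, \cite{odl}, a close relative of K-SVD, \cite{ksvd}, takes one gradient step with a separate step size for each atom. Algorithm~\ref{algo} shows both in combination with thresholding, in the form studied in \cite{rs23}.

\begin{algorithm}
\caption{One iteration of MOD or ODL with input $\Psi,Y,S,\kappa$ and output $\hat\Psi$}\label{algo}
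\begin{enumerate}
\item For each signal $y$ let $\hat I$ index the $S$ largest values of $|\ip{\psi_k}{y}|$, with ties broken by a fixed rule. Set $\hat x_{\hat I}=\Psi_{\hat I}^\dagger y$ and $\hat x_k=0$ for $k\notin\hat I$. If $\|\hat x\|\geq\kappa\|y\|$, reset $\hat x$ to zero.
\item Collect the vectors $\hat x$ in $\hat X$ and compute
\[
Y\hat X^\dagger\quad\text{(MOD)}\qquad\text{or}\qquad Y\hat X^*-\Psi\hat X\hat X^*+\Psi\diag(\hat X\hat X^*)\quad\text{(ODL)}.
\]
\item Normalise the columns of this matrix to get $\hat\Psi$.
\end{enumerate}
\end{algorithm}

The problem is not convex, so convergence results specify a region of admissible initialisations. For MOD with $\ell_1$-minimisation a radius of order $1/S^2$ was found in \cite{aajn}. Radii that shrink only logarithmically are known for gradient type updates, \cite{agmm}, and for iterative thresholding and $K$-means, \cite{itkm}, see also \cite{pasc}. More recent results treat complete dictionaries, \cite{lzfz}, and the recovery of atoms of an orthonormal dictionary from a random start, \cite{iar}. For Algorithm~\ref{algo}, Ruetz and Schnass, \cite[Theorem~3]{rs23}, proved contraction within a radius of order $1/\log K$, and also from distances close to $\sqrt2$ if $\Psi$ is well behaved and the diagonal entries of $\Psi^*\Phi$ dominate the others. Their signal model allows the atoms to appear with very different frequencies.

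The proof in \cite{rs23} is the only one we are aware of. It rests on four concentration results, two for operator norms and two for column norms. In each of them $(\Psi_I^*\Psi_I)^{-1}$ is expanded via its Neumann series and the expectations of the resulting terms are estimated one by one. This requires the bounds for matrices of inclusion probabilities from \cite{rs22}, as well as the Poissonisation lemma and the theorem on random submatrices from \cite{rs21}.

\paragraph{Our Contribution}
We prove the full theorem without these expansions and without any result from \cite{rs21,rs22,rs23}. Three observations make this possible. First, if the support is listed in random order, all we need to know about its distribution is one elementary bound for an index given the others. Second, one leave-one-out estimate for the second moment of the coefficient error controls, via Cauchy--Schwarz, all the expectations in both norms. Third, the MOD and ODL updates are instances of the same formula and can be analysed together.

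From \cite{rs23} we keep the overall plan of showing that $X\hat X^*$ and $\hat X\hat X^*$ are nearly diagonal after discarding rare bad signals. The matrix $\Phi-\Psi D_\alpha$, the use of Cauchy--Schwarz for expectations of products and the operator norm estimate in the normalisation step also appear there. Other borrowed ideas are credited where they are used.

\paragraph{Organisation}
Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:model} the signal model. In Section~\ref{sec:main} we state the theorem and derive it from two inequalities, and Section~\ref{sec:discussion} contains closing remarks. The two inequalities are proved in Appendix~\ref{app:ineq}, using the general tools in Appendix~\ref{app:tech}.

\section{Notation and setting}\label{sec:notation}

For a matrix $V$ with columns $v_k$ we write $V^*$ for the transpose, $V^\dagger$ for the pseudo-inverse, $\|V\|$ for the operator norm, $\|V\|_F$ for the Frobenius norm and $\|V\|_{2,1}=\max_k\|v_k\|$. A subscript $J\subseteq\{1,\dots,K\}$ restricts to the columns, or for a vector the entries, indexed by $J$, and it is applied before $*$ and $\dagger$. We shorten $J\setminus\{k\}$ to $J\setminus k$. For a square matrix $M$ we set $\off(M)=M-\diag(M)$, where $\diag(M)$ is its diagonal part. For a vector $v$, the matrix $D_v$ is diagonal with diagonal $v$, and $\underline v=\min_k|v_k|$. The identity is $\Id$, its columns are $e_k$, and $\preceq$ is the semidefinite order.

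The generating dictionary is $\Phi=(\phi_1,\dots,\phi_K)$ and the current guess, which is deterministic, is $\Psi=(\psi_1,\dots,\psi_K)$. Both have unit norm columns, signed such that $\alpha_k:=\ip{\phi_k}{\psi_k}>0$. We set $\mu(\Psi,\Phi)=\max_{j\ne k}|\ip{\psi_j}{\phi_k}|$, $\mu(\Phi)=\mu(\Phi,\Phi)$ and $\varepsilon=\|\Psi-\Phi\|_{2,1}$, so that $\amin=1-\varepsilon^2/2$. The orthogonal projection onto the span of $\Psi_J$ is $P_J$, with $P_\emptyset=0$.

Let $\pi_k>0$ be the probability that the $k$-th atom is used in a signal, and $W:=D_{\sqrt\pi}$. The distance used in \cite{rs23} is
\[
\delta=\delta(\Psi,\Phi):=\|\Psi-\Phi\|_\pi,\qquad\text{where}\qquad\|V\|_\pi:=\max\{\|VW\|,\|V\|_{2,1}\}.
\]
Note that $\|VD\|_\pi\le\|V\|_\pi\|D\|$ for diagonal $D$. For $K\times K$ matrices we use the matching norm
\[
\tn{M}:=\max\Big\{\|W^{-1}MW^{-1}\|,\ \tfrac12\|W^{-1}\off(M)D_\pi^{-1}\|_{2,1}\Big\}.
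\]
It satisfies
\begin{equation}\label{norms}
\|V\off(M)D_\pi^{-1}\|_\pi\le2\,\|VW\|\cdot\tn{M}\qquad\text{and}\qquad\tn{M}\le\pimin^{-3/2}\|M\|_F .
\end{equation}
For the first bound write $V=VW\cdot W^{-1}$ and use that removing the diagonal at most doubles the operator norm. The second follows from $\|W^{-1}\|=\pimin^{-1/2}\geq 1$.

\section{Probabilistic model}\label{sec:model}

We work with the model of \cite{rs23}.

\begin{definition}[Rejective sampling]\label{def:rej}
Let $0<p_k\le1/6$ with $\sum_{k=1}^Kp_k=S$. A random set $I\subseteq\{1,\dots,K\}$ follows the rejective sampling model if $|I|=S$ and each set $J$ of size $S$ has probability proportional to $\prod_{j\in J}p_j\prod_{j\notin J}(1-p_j)$. We write $\pi_k=\P(k\in I)$.
\end{definition}

\begin{definition}[Signal model]\label{def:signal}
The signals are $N$ independent copies of $y=\Phi x$, where $x_k=c_k\sigma_k$ for $k\in I$ and $x_k=0$ otherwise. Here $I$ is as in Definition~\ref{def:rej}, the $c_k$ are i.i.d.\ with $0<c_{\min}\le c_k\le c_{\max}$, the $\sigma_k$ are i.i.d.\ uniform signs, and $I,c,\sigma$ are independent. We set $\gamma=c_{\min}/c_{\max}$.
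\end{definition}

Multiplying all signals by a positive constant changes neither $\gamma$ nor $\hat\Psi$. So in place of the convention $c_{\max}\le1$ of \cite{rs23} we assume $\E[c_k^2]=1$. Then $c_{\max}\le1/\gamma$ and $\E[xx^*]=D_\pi$.

Throughout, $i_1,\dots,i_S$ are the elements of $I$ in uniformly random order, independent of $c$ and $\sigma$. Lemma~\ref{lem:sampling} shows in a few lines that
\begin{equation}\label{spread}
\P\big(i_s=k\mid i_r,\ r\ne s\big)\le\frac{2\pi_k}{S}\qquad\text{for all }s,k.
\end{equation}
Hence every matrix $V=(v_1,\dots,v_K)$ satisfies
\begin{equation}\label{spreadV}
\E\big[v_{i_s}v_{i_s}^*\mid i_r,\ r\ne s\big]\preceq\frac2S\,VD_\pi V^*\preceq\frac2S\,\|VW\|^2\,\Id .
\end{equation}

To see what we should aim for, suppose that thresholding finds $I$ and that atoms with different indices are almost orthogonal. Then $\hat x_k\approx\ip{\psi_k}{y}\approx\alpha_kx_k$ for $k\in I$. We therefore define
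\[
\tilde x:=D_\alpha^{-1}\hat x,\qquad\tilde X:=D_\alpha^{-1}\hat X,\qquad A:=\frac1NX\tilde X^*,\qquad B:=\frac1N\tilde X\tilde X^*,
\]
and expect both $A$ and $B$ to be close to $\E[xx^*]=D_\pi$.

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm}
Let the signals follow Definition~\ref{def:signal}, and let $C=42$, $n=130$ and $\kappa^2\ge2$. For a target accuracy $\dstar>0$ set
\[
\rho:=2\kappa^2S^2\gamma^{-2}\amin^{-2}\pimin^{-3/2},\qquad L:=\log(nK\rho/\dstar),\qquad\nu:=1/\sqrt L<1,\qquad\dcirc:=\frac{\gamma}{CL}.
\]
Assume that $\dstar\le\dcirc$, that
\begin{equation}\label{conddico}
\max\{\nu\|\Phi W\|,\mu(\Phi)\}\le\frac{\amin\gamma}{4CL},
\end{equation}
and that the current guess satisfies
\begin{equation}\label{regimes}
\max\{\nu\|\Psi W\|,\mu(\Psi),\mu(\Psi,\Phi)\}\le\frac{\amin\gamma}{4CL}\qquad\text{or}\qquad\delta(\Psi,\Phi)\le\dcirc .
\end{equation}
Then the output $\hat\Psi$ of MOD or ODL satisfies
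\begin{equation}\label{contraction}
\delta(\hat\Psi,\Phi)\le\frac\Delta2,\qquad\text{where}\quad\Delta:=\frac{\dstar}2+\min\{\dcirc,\delta(\Psi,\Phi)\},
\end{equation}
except with probability
\begin{equation}\label{failure}
2\exp\Big(-\frac{N\Delta^2}{2\rho^2}\Big).
\end{equation}
\end{theorem}

Before the proof we relate the statement to the original one.

\begin{description}
\item[Assumptions:] The assumptions and the conclusion \eqref{contraction} are those of \cite[Theorem~3]{rs23}, which asserts the result for some universal constants $C\le42$ and $n\le130$. Our proof also works unchanged for larger $C$ and $n$.
\item[Convergence:] By \eqref{contraction} the output lies within distance $\frac34\dcirc$ of $\Phi$, and as long as $\delta\ge\dstar$ the distance is multiplied by at most $3/4$. See \cite{rs23} for a discussion of repeated iterations.
\item[Number of signals:] The failure probability in \cite{rs23} is $60K\exp\big(-\frac{N(\Delta/16)^2}{2\rho^2+\rho\Delta/16}\big)$. This is always larger than \eqref{failure}, so Theorem~\ref{thm} implies the original theorem.
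\end{description}

\begin{proof}[Proof of Theorem~\ref{thm}]
Set $\lambda:=\amin\gamma\nu/C$. By Lemma~\ref{lem:basic} we have
\[
\|\Phi W\|\le\lambda/4,\qquad\|\Psi W\|\le\lambda/2,\qquad\lambda\le\nu/42,\qquad\Delta\le\nu^2/28,\qquad\nu\le1/4 .
\]
By Lemma~\ref{lem:AB}, except with probability \eqref{failure}, we have the two inequalities
\begin{equation}\label{two}
\tn{A-D_\pi}\le\tau\qquad\text{and}\qquad\tn{B-D_\pi}\le\tau,\qquad\text{where}\quad\tau:=\frac{11\Delta}{\nu}\le\frac1{10}.
\end{equation}
In particular $A_{kk},B_{kk}\ge\frac9{10}\pi_k$. The rest of the argument is deterministic. We first show that, up to positive factors on the columns, both updates have the form
\begin{equation}\label{common}
\Phi A-V\off(B)\qquad\text{for some $V$ with}\quad\|VW\|\le\lambda/2 .
\end{equation}

\noindent\textbf{ODL:} The update equals $N[\Phi A-\Psi D_\alpha\off(B)]D_\alpha$, so we can take $V=\Psi D_\alpha$.

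\medskip\noindent\textbf{MOD:} By \eqref{two} the matrix $B$ is invertible, so the update equals $VD_\alpha^{-1}$ for $V=\Phi AB^{-1}$. The identity $VB=\Phi A$ can be written as $V\diag(B)=\Phi A-V\off(B)$, and
\[
\|VW\|\le\|\Phi W\|\cdot\|W^{-1}AW^{-1}\|\cdot\|(W^{-1}BW^{-1})^{-1}\|\le\frac\lambda4\cdot\frac{1+\tau}{1-\tau}\le\frac\lambda2 .
\]

\noindent\textbf{Normalisation:} Dividing the $k$-th column of \eqref{common} by $A_{kk}$, we see that in both cases $\hat\Psi$ is the normalised version of
\[
\bar\Psi:=\Phi+[\Phi\off(A)-V\off(B)]D_\pi^{-1}\cdot D_\pi\diag(A)^{-1}.
\]
Applying \eqref{norms} with $M=A-D_\pi$ and $M=B-D_\pi$ yields
\[
t:=\|\bar\Psi-\Phi\|_\pi\le2\Big(\frac\lambda4+\frac\lambda2\Big)\tau\cdot\frac{10}9\le\frac53\cdot\frac{11}{42}\,\Delta\le\frac49\,\Delta .
\]
The norms $r_k=\|\bar\psi_k\|$ satisfy $|r_k-1|\le t$. From the identities
\[
\hat\Psi-\Phi=(\bar\Psi-\Phi)D_r^{-1}+\Phi(D_r^{-1}-\Id)\qquad\text{and}\qquad\|\bar\psi_k-\phi_k\|^2=(r_k-1)^2+r_k\|\hat\psi_k-\phi_k\|^2
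\]
we get $\|(\hat\Psi-\Phi)W\|\le t(1+\lambda/4)/(1-t)$ and $\|\hat\psi_k-\phi_k\|\le t/\sqrt{1-t}$. Since $t,\lambda\le1/100$, both are at most $9t/8\le\Delta/2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have seen that the contraction of MOD and ODL comes down to the product of two quantities. The rescaled coefficients $\tilde x$ have a relative error of order $\min\{\delta,\dcirc\}/\nu$ in every direction, in the mean square sense of Lemma~\ref{lem:key}. The dictionary update multiplies this error by weighted dictionary norms of order $\nu/C$.

The support distribution enters the proof only through \eqref{spread}, $\pimin>0$ and $K\ge6S$. Theorem~\ref{thm} therefore holds for every distribution on sets of size $S$ with these three properties, whether or not it has product form. This may help with the models of correlated atoms proposed in \cite{rs23}. We have not tried to improve the dependence of $\rho$ on $S$ and $\pimin$, or to include noise.

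\appendix

\section{Proofs of the 2 inequalities}\label{app:ineq}

In this appendix the assumptions of Theorem~\ref{thm} are in force. We define
\[
U:=\Phi-\Psi D_\alpha,\qquad\lambda=\frac{\amin\,\dcirc}\nu=\frac{\amin\gamma\nu}{C},\qquad\omega:=\frac{\amin\min\{\delta,\dcirc\}}\nu\le\lambda,\qquad\bar\mu:=\frac52\lambda\nu .
\]
The column $u_k=\phi_k-\alpha_k\psi_k$ is the component of $\phi_k$ orthogonal to $\psi_k$. Thus $\ip{u_k}{\psi_k}=0$ and $\|u_k\|\le\min\{1,\delta\}$. We begin by translating the two cases of \eqref{regimes} into one set of bounds.

\begin{lemma}\label{lem:basic}
We have $\nu\le1/4$, $\lambda\le\nu/42$ and $\Delta\le\nu^2/28$, as well as
\begin{gather}
\|\Phi W\|\le\lambda/4,\qquad\|\Psi W\|\le\lambda/2,\qquad\|UW\|\le\omega/2,\label{opnorms}\\
|\ip{\psi_j}{z}|\le\bar\mu\qquad\text{for }j\ne k\text{ and }z\in\{\phi_k,\psi_k,u_k\}.\label{coh}
\end{gather}
Moreover, $\omega=\lambda$ or $\|U\|_{2,1}\le\omega$.
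\end{lemma}

\begin{proof}
From $p_k\le1/6$ we get $K\ge6S$, so $\pimin\le S/K\le1/6$ and $\rho\ge4\cdot6^{3/2}>58$. Since $1/\dstar\ge CL$, we have $e^L\ge130\cdot6\cdot58\cdot42\,L>1.9\cdot10^6L$. As $L>1$, this gives first $L>14$ and then $L>17$, so $\nu<0.243$. The bounds on $\lambda$ and on $\Delta\le\frac32\dcirc$ are immediate, and \eqref{conddico} says that $\|\Phi W\|\le\lambda/4$ and $\mu(\Phi)\le\lambda\nu/4$.

If $\delta>\dcirc$, then $\omega=\lambda$, and \eqref{regimes} gives $\|\Psi W\|\le\lambda/4$ and $\mu(\Psi),\mu(\Psi,\Phi)\le\lambda\nu/4$. The bounds for $U$ and $u_k$ follow from the triangle inequality.

If $\delta\le\dcirc$, then $\amin\ge1-\delta^2/2\ge0.99$, so $\|U\|_{2,1}\le\delta=\omega\nu/\amin\le\omega/4\le\lambda/4$. Hence $\|\Psi W\|\le\|\Phi W\|+\delta\le\lambda/2$. Writing $U=(\Phi-\Psi)+\Psi(\Id-D_\alpha)$ gives $\|UW\|\le\delta+\|\Psi W\|\delta^2/2\le2\delta\le\omega/2$. Finally, the inner products in \eqref{coh} are at most $\mu(\Phi)+2\delta\le\lambda\nu(1/4+2/\amin)\le\bar\mu$.
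\end{proof}

Next we discard the rare bad signals. Call a set $J$ \emph{well conditioned} if $\|\Psi_J^*\Psi_J-\Id\|\le1/6$. This property passes to subsets and implies $\|(\Psi_J^*\Psi_J)^{-1}\|=\|\Psi_J^\dagger\|^2\le6/5$. Let $\cG$ be the event that $I$ is well conditioned and
\begin{equation}\label{proj}
\|P_{I\setminus k}\psi_k\|\le3\lambda\qquad\text{and}\qquad\|P_{I\setminus k}u_k\|\le3\omega\qquad\text{for all }k\in I .
\end{equation}
Let $\cH$ be the event that $\cG$ holds, $\hat I=I$ and $\hat x$ is not reset to zero.

Estimates of the following type are well known, see \cite{scva,rs21} for thresholding and \cite{tr08,chda,rs21,sc26} for the conditioning. Revealing the support step by step is an idea also used in \cite{bmw} and, together with decoupling and a matrix martingale inequality, in \cite{sc26}. Below, the triangular part of the Gram matrix takes the place of decoupling.

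\begin{lemma}\label{lem:good}
We have $\P(\cH^c)\le5Ke^{-L}$, and thus $\rho\,\P(\cH^c)\le5\dstar/n\le\Delta/13$.
\end{lemma}

\begin{proof}
Let $\cF_s$ be generated by $(i_r,x_{i_r})_{r\le s}$. The values $x_{i_1},\dots,x_{i_S}$ are i.i.d., symmetric and independent of $(i_1,\dots,i_S)$. So by the tower property \eqref{spreadV} also holds conditionally on $\cF_{s-1}$. We apply the Chernoff bound of Lemma~\ref{lem:chernoff} three times with $t=L$, each time reading off its parameter $a$ from \eqref{spreadV} and \eqref{opnorms}.

\medskip\noindent\textbf{Thresholding:} Fix $k$ and a sign, and let $Z_s=\pm\one\{i_s\ne k\}\ip{\psi_k}{\phi_{i_s}}x_{i_s}/(\bar\mu c_{\max})$. Then $|Z_s|\le1$ by \eqref{coh}, and $Z_s$ has conditional mean zero, so we can take $a=\lambda^2/(8\bar\mu^2)\le L$. Except with probability $2Ke^{-L}$ we get for all $k$
\[
|\ip{\psi_k}{y}-\alpha_kx_k|\le2L\bar\mu c_{\max}=5\amin c_{\min}/C<\amin c_{\min}/2 .
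\]
Since $|\alpha_kx_k|\ge\amin c_{\min}$ for $k\in I$ and $x_k=0$ otherwise, this implies $\hat I=I$ and $y\ne0$.

\medskip\noindent\textbf{Inner products:} Fix $k$ and $z\in\{\psi_k,u_k\}$, and let $Z_s=\one\{i_s\ne k\}\ip{\psi_{i_s}}{z}^2/\bar\mu^2\in[0,1]$. As $Z_s^2\le Z_s$ and $\|z\|\le1$, we can take $a=\lambda^2/\bar\mu^2$. Except with probability $2Ke^{-L}$ we get for all such $k,z$
\begin{equation}\label{rows}
\|\Psi_{I\setminus k}^*z\|^2\le\lambda^2+L\bar\mu^2=\tfrac{29}4\lambda^2 .
\end{equation}

\noindent\textbf{Conditioning:} Let $\Psi_{[s]}=(\psi_{i_1},\dots,\psi_{i_s},0,\dots,0)\in\R^{d\times S}$, $h_s=\Psi_{[s-1]}^*\psi_{i_s}\in\R^S$ and
\[
Z_s=\frac{h_sh_s^*}{9\lambda^2}\cdot\one\big\{\|h_s\|\le3\lambda,\ \|\Psi_{[s-1]}\|^2\le2\big\}.
\]
Then $0\preceq Z_s^2\preceq Z_s\preceq\Id$ and $\E[Z_s\mid\cF_{s-1}]\preceq\Id/(9S)$, so we can take $a=1$. Thus $\|\sum_sZ_s\|\le1+L$ except with probability $Se^{-L}\le Ke^{-L}$.

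Assume this and \eqref{rows}, so that $\|h_s\|\le3\lambda$ for all $s$. The matrix $T_s=(h_1,\dots,h_s,0,\dots,0)$ is the strictly upper triangular part of $\Psi_{[s]}^*\Psi_{[s]}$. If $\|\Psi_{[r]}\|^2\le2$ for all $r<s$, then $T_sT_s^*=9\lambda^2\sum_{r\le s}Z_r$, and so
\[
\|\off(\Psi_{[s]}^*\Psi_{[s]})\|\le2\|T_s\|\le6\lambda\sqrt{1+L}\le\tfrac17\sqrt{\nu^2+1}\le\tfrac16 .
\]
In particular $\|\Psi_{[s]}\|^2\le2$. By induction, starting from $\Psi_{[0]}=0$, the last display holds for $s=S$, which means that $I$ is well conditioned.

\medskip
Outside the three exceptional events, \eqref{rows} gives $\|P_{I\setminus k}z\|^2\le\frac65\cdot\frac{29}4\lambda^2\le9\lambda^2$. Together with the last statement of Lemma~\ref{lem:basic} this proves \eqref{proj}. Finally, $\|\Psi_I^\dagger y\|^2\le\frac65\|y\|^2<\kappa^2\|y\|^2$, so $\hat x$ is not reset.
\end{proof}

We come to the central estimate. It concerns the coefficient error
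\[
\xi:=\one_{\cH}\cdot(\tilde x-x),
\]
which like $x$ is supported in $I$. We write $\E_\ell=\E[\,\cdot\mid i_1=\ell]$. For functions of $(I,x)$ this is the same as conditioning on $\ell\in I$. The identity \eqref{loo} below is an instance of the classical formula for adding a column in least squares, \cite{grev}.

\begin{lemma}\label{lem:key}
Let $\eta:=5\min\{\delta,\dcirc\}/\nu$. For all $\ell$ and all $v\in\R^K$ we have
\[
\E_\ell\ip{\xi}{v}^2\le\eta^2\,\E_\ell\|v_I\|^2 .
\]
\end{lemma}

\begin{proof}
Set $b=D_\alpha^{-1}v$. For well conditioned $J\neq\emptyset$ let $g_J=(\Psi_J^\dagger)^*b_J$, which is the unique vector in the span of $\Psi_J$ with $\Psi_J^*g_J=b_J$. For all other $J$ let $g_J=0$. In either case $\|g_J\|^2\le\frac65\|b_J\|^2$.

Since $y=\Psi D_\alpha x+Ux$, on $\cH$ we have $(\hat x-D_\alpha x)_I=\Psi_I^\dagger Ux$, and therefore $\ip\xi v=\sum_{k\in I}x_k\ip{u_k}{g_I}$. We bound $\one_\cH$ by $\one_\cG$, which depends only on $I$, and average over $c$ and $\sigma$ to get
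\begin{equation}\label{signs}
\E_\ell\ip\xi v^2\le\E_\ell\Big[\one_\cG\sum_{k\in I}\ip{u_k}{g_I}^2\Big].
\end{equation}

We now remove the dependence of $g_I$ on the index $k$. On $\cG$ we can write $g_I=\sum_{k\in I}q_k\psi_k$ with $q=(\Psi_I^*\Psi_I)^{-1}b_I$, so $\|q\|\le\frac65\|b_I\|$. By uniqueness $P_{I\setminus k}g_I=g_{I\setminus k}$, and thus $g_I=g_{I\setminus k}+q_k(\psi_k-P_{I\setminus k}\psi_k)$. As $u_k$ is orthogonal to $\psi_k$, this yields
\begin{equation}\label{loo}
\ip{u_k}{g_I}=\ip{u_k}{g_{I\setminus k}}-q_k\ip{P_{I\setminus k}u_k}{P_{I\setminus k}\psi_k}.
\end{equation}
By \eqref{proj} and $\lambda\le1/168$, the squares of the last terms sum to at most $81\lambda^2\omega^2\|q\|^2\le\omega^2\|b_I\|^2$. For the first term and $k=i_1$ we use \eqref{proj} again: on $\cG$
\[
\ip{u_k}{g_{I\setminus k}}^2\le\|P_{I\setminus k}u_k\|^2\,\|g_{I\setminus k}\|^2\le\tfrac{54}5\,\omega^2\|b_I\|^2 .
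\]
For $k=i_s$ with $s\ge2$, both $g_{I\setminus i_s}$ and the event $i_1=\ell$ are determined by the other indices. So \eqref{spreadV} and \eqref{opnorms} give
\[
\E_\ell\ip{u_{i_s}}{g_{I\setminus i_s}}^2\le\frac2S\,\|UW\|^2\,\E_\ell\|g_{I\setminus i_s}\|^2\le\frac3{5S}\,\omega^2\,\E_\ell\|b_I\|^2 .
\]
Substituting \eqref{loo} into \eqref{signs} and collecting the three bounds we arrive at
\[
\E_\ell\ip\xi v^2\le2\big(1+\tfrac{54}5+\tfrac35\big)\,\omega^2\,\E_\ell\|b_I\|^2\le(5\omega/\amin)^2\,\E_\ell\|v_I\|^2=\eta^2\,\E_\ell\|v_I\|^2 .\qedhere
\]
\end{proof}

The two inequalities \eqref{two} now follow from Cauchy--Schwarz and concentration.

\begin{lemma}\label{lem:AB}
Except with probability $2\exp(-N\Delta^2/(2\rho^2))$, both $\tn{A-D_\pi}$ and $\tn{B-D_\pi}$ are at most $11\Delta/\nu$.
\end{lemma}

\begin{proof}
\textbf{Expectation:} Put $\eta_x=1$ and $\eta_\xi=\eta$. Each $z\in\{x,\xi\}$ satisfies $\E_\ell\ip zv^2\le\eta_z^2\,\E_\ell\|v_I\|^2$, and averaging over $\ell$ gives $\E\ip zv^2\le\eta_z^2\|Wv\|^2$. Let $M=\E[zw^*]$ with $z,w\in\{x,\xi\}$. By Cauchy--Schwarz
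\[
|v^*Mv'|\le\eta_z\eta_w\|Wv\|\,\|Wv'\|\qquad\text{for all }v,v',
\]
that is, $\|W^{-1}MW^{-1}\|\le\eta_z\eta_w$. If $v_\ell=0$, then $\E_\ell\|v_I\|^2\le2\|Wv\|^2$ by \eqref{spread}. As $w_\ell=0$ unless $\ell\in I$, Cauchy--Schwarz for $\E_\ell$ gives for such $v$
\[
|v^*Me_\ell|=\pi_\ell\,\big|\E_\ell[\ip zv\ip w{e_\ell}]\big|\le\sqrt2\,\pi_\ell\,\eta_z\eta_w\|Wv\|,
\]
that is, $\|W^{-1}\off(M)D_\pi^{-1}e_\ell\|\le\sqrt2\,\eta_z\eta_w$. Together these show $\tn M\le\eta_z\eta_w$. Hence $\E[x(x+\xi)^*]$ and $\E[(x+\xi)(x+\xi)^*]$ both lie within $2\eta+\eta^2$ of $D_\pi$ in the norm $\tn\cdot$.

Next, $\|x\|,\|y\|\le S/\gamma$ and $\|\hat x\|\le\kappa\|y\|$. So $x$, $\tilde x$ and $x+\xi\in\{x,\tilde x\}$ always have norm at most $R:=\kappa S/(\gamma\amin)$. Their outer products have Frobenius norm at most $R^2$, and $2R^2\pimin^{-3/2}=\rho$. Since $x+\xi=\tilde x$ on $\cH$, by \eqref{norms} replacing $x+\xi$ with $\tilde x$ changes the two expectations by at most $\rho\,\P(\cH^c)$. With Lemma~\ref{lem:good} we get
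\begin{equation}\label{bias}
\max\{\tn{\E A-D_\pi},\tn{\E B-D_\pi}\}\le2\eta+\eta^2+\Delta/13 .
\end{equation}

\noindent\textbf{Concentration:} We can assume $N\ge\rho^2/\Delta^2$, as otherwise the stated probability exceeds one. Let $f=\pimin^{-3/2}\|A-\E A\|_F$, so that $\tn{A-\E A}\le f$. By independence of the signals $\E f\le(\E f^2)^{1/2}\le\rho/(2\sqrt N)\le\Delta/2$. Changing one of the $N$ vectors $x$ changes $f$ by at most $\rho/N$, so Theorem~\ref{mcd} gives $\P(f>\Delta)\le\exp(-N\Delta^2/(2\rho^2))$. The same argument applies to $B$.

It remains to add $\Delta$ to \eqref{bias}. Using $\eta\le5\Delta/\nu$, $\eta\le5\nu/42\le0.03$ and $\nu\le1/4$ we get
\[
2\eta+\eta^2+\tfrac{14}{13}\Delta\le(10.15+0.27)\,\Delta/\nu\le11\Delta/\nu .\qedhere
\]
\end{proof}

\section{Technical results}\label{app:tech}

\subsection{Concentration bounds}

We use the following two classical results without proof.

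\begin{theorem}[McDiarmid's inequality, \cite{mcd}]\label{mcd}
Let $f$ be a real function of $N$ independent random variables that changes by at most $b$ when any one argument is changed. Then $\P(f\ge\E f+t)\le\exp(-2t^2/(Nb^2))$ for all $t>0$.
\end{theorem}

\begin{theorem}[Golden--Thompson inequality, {\cite[Section~IX.3]{bhatia}}]\label{gt}
Symmetric matrices $G,H$ of the same size satisfy $\tr e^{G+H}\le\tr(e^Ge^H)$.
\end{theorem}

The next lemma is the argument of Ahlswede and Winter, \cite{aw}, applied to an adapted sequence. Sharper results can be found in \cite{tr11}.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $Z_1,\dots,Z_S$ be symmetric random $m\times m$ matrices adapted to a filtration $(\cF_s)_{s\geq0}$, with $\|Z_s\|\le1$ and $\E[Z_s+Z_s^2\mid\cF_{s-1}]\preceq(a/S)\,\Id$. Then for $t>0$ we have $\sum_sZ_s\preceq(a+t)\,\Id$ except with probability $me^{-t}$.
\end{lemma}

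\begin{proof}
Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\E[e^{Z_s}\mid\cF_{s-1}]\preceq e^{a/S}\,\Id$. For $G_s=\sum_{r\le s}Z_r$, Theorem~\ref{gt} gives
\[
\E\tr e^{G_s}\le\E\tr\big(e^{G_{s-1}}\,\E[e^{Z_s}\mid\cF_{s-1}]\big)\le e^{a/S}\,\E\tr e^{G_{s-1}} .
\]
Thus $\E\tr e^{G_S}\le me^a$. An eigenvalue of $G_S$ above $a+t$ forces $\tr e^{G_S}>e^{a+t}$, so the claim follows from Markov's inequality.
\end{proof}

\subsection{Rejective sampling}

Finally we prove \eqref{spread}. We use H\'ajek's description of rejective sampling as independent draws conditioned on being distinct, \cite{hajek}.

\begin{lemma}\label{lem:sampling}
A support as in Definition~\ref{def:rej}, listed in uniformly random order, satisfies \eqref{spread}.
\end{lemma}

\begin{proof}
Let $w_k=p_k/(1-p_k)\le1/5$ and $\Sigma=\sum_kw_k\ge S$. A tuple of distinct indices has probability proportional to $w_{i_1}\cdots w_{i_S}$. So with $J=I\setminus i_s$ we have
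\[
\P(i_s=k\mid i_r,\ r\ne s)=\frac{w_k\,\one\{k\notin J\}}{\Sigma-\sum_{j\in J}w_j}\le\frac54\cdot\frac{w_k}\Sigma\le\frac1{4S}.
\]
The left hand side has expectation $\pi_k/S$, so $\pi_k\le1/4$. The same formula gives
\[
\frac{\pi_k}S\ge\P(k\notin J)\cdot\frac{w_k}\Sigma\ge(1-\pi_k)\cdot\frac{w_k}\Sigma\ge\frac34\cdot\frac{w_k}\Sigma .
\]
Hence the conditional probability is at most $\frac54\cdot\frac43\cdot\pi_k/S\le2\pi_k/S$.
\end{proof}

\end{document}
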